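# The Price of Bin Size in Online Bin Packing with Non-i.i.d. Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta and Radovanovic showed that a Lagrangian heuristic packs non-*i.i.d.* items nearly as well as a Linear Program that smooths the input over windows of $W$ items. Their error term grows with the bin size $B$, although for *i.i.d.* items such growth is avoidable. We study how far this dependence can be reduced, for one-dimensional integer sizes drawn independently from unknown distributions fixed in advance.

On $n\ge B$ items, every online algorithm has worst-case regret $\Omega(B^{1/10}\sqrt n)$, even if no bin can hold three items. For fixed $W$ and long horizons, regret $O(B^{1/2-\gamma}\sqrt n)$ is attainable, with $\gamma>0$ an absolute constant.

For large bins we find the exponent sharply. If $B=(n/W)^K$ and $n\ge 2W$, the minimax regret is, up to constant factors, $n\,(n/W)^{-(1+o(1))/\log_2K}$ as $K\to\infty$. Hence, when $n/W\to\infty$, sublinear regret is possible exactly when $\log B=(n/W)^{o(1)}$. The upper bounds are existence results for randomized algorithms that know $n$, $W$ and $B$.

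**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.3 [Probability and Statistics]

**Keywords:** Online bin packing; Minimax regret; Sign preservation; Supermartingales

## 1. MODEL NOTATION AND DEFINITIONS

Bins have integer size $B\ge8$. Items have sizes in $[B]=\{1,\dots,B\}$ and are packed irrevocably on arrival. A configuration is a multiset of sizes with sum at most $B$. The set of configurations is $\mathcal C$, and $x_{cj}$ counts the items of size $j$ in $c$. For a nonnegative vector $\mu$ indexed by sizes, the configuration LP is

$$b(\mu)=\min\Big\{\sum_c n_c:\ n_c\ge0,\ \sum_c n_cx_{cj}=\mu(j)\ \ \forall j\Big\}.$$

**Adversarial Model:** Fix $L\ge0$ and put $W=L+1$ and $m=n/W$. The adversary fixes distributions $F_1,\dots,F_{n+L}$, and item $i\le n$ is drawn independently from $F_i$. The smoothed bin rate of [6] is

$$\hat b_i=b\big((F_i+\dots+F_{i+L})/W\big).$$

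Writing $N^{\mathcal A}(n)$ for the number of bins used by algorithm $\mathcal A$, we study

$$R(n,L,B)=\inf_{\mathcal A}\ \sup_{F_1,\dots,F_{n+L}}\Big(\mathbf E[N^{\mathcal A}(n)]-\sum_{i=1}^n\hat b_i\Big).$$

The algorithm may randomize. It knows $n,L,B$, but not the $F_i$. Deterministic sequences are a special case of this model. The adversary of [6] may also react to past items, so our lower bounds apply to it. Our upper bounds are proved only for independent items.

**Conventions:** Logarithms are to base 2. The letter $C$ denotes an absolute constant that may change between occurrences. The *tail* of $\mu$ at $w$ is $\sum_{j\ge w}\mu(j)$, and $\mu\succeq\nu$ means that every tail of $\mu$ is at least that of $\nu$. We use three standard facts.

- **(F1)** The function $b$ is homogeneous, subadditive and monotone under $\succeq$, and $b(\mu)\le\sum_j\mu(j)$.
- **(F2)** If $f\ge0$ sums to at most 1 over every configuration, then $f\cdot\mu\le b(\mu)$.
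- **(F3)** For the count vector of $N$ independent sizes, the largest deviation of a tail from its mean has expectation at most $4\sqrt N$. This follows from symmetrization and Doob's $L^2$ inequality.

### 1.1 Review of Bin Packing Literature

**Packing i.i.d. items:** The Sum of Squares rule [3] and the Lagrangian rule [6] have guarantees that deteriorate as the bin grows. Learning removes this effect. For arbitrary real sizes, Rhee and Talagrand [10] obtain regret $O(\sqrt n\log^{3/4}n)$. Liu and Li [8] obtain $O(\sqrt n)$, with an absolute constant, when $n$ is known.

**Packing non-i.i.d. items:** After tuning, the error term in Theorem 2 of [6] has order $\sqrt{|\mathcal C|nW}$ at best. The journal version [7] tracks bin levels instead of configurations. Replacing $|\mathcal C|$ by $B$ gives $\sqrt{BnW}$, and we know of no published bound for this benchmark with a better dependence on $B$.

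Darmasubramanian et al. [5] achieve $OPT+o(OPT)$ for real sizes when given an advance sample from every $F_i$. Their lower bounds, like the classical ones, compare with $OPT$. They do not carry over to the more lenient smoothed benchmark.

**Borrowed techniques:** Bisection on item sizes underlies the advice lower bound of Boyar et al. [2]. Nested bisection comes from the sign-preservation game, which Qiao and Valiant [9] introduced for forecast calibration. Our Lemma 1 is essentially the oblivious strategy of Dagan et al. [4] for that game, and only its use in packing is new. Like [4], we prove upper bounds through the minimax theorem, though we do not use their strategy for the upper bound. Assigning items to reserved slots follows [8, 10], and pricing remnants by LP duals follows Adelman and Nemhauser [1]. The main new tools are Lemmas 3 and 4.

## 2. LIMITS OF GUARANTEES AGAINST NON-I.I.D. INPUT

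The first result shows that a power of $B$ must multiply $\sqrt n$, and that for long horizons the square root is not the right power.

**Theorem 1.** *There are absolute constants $c_0,C,\gamma>0$ such that for all $L\ge0$ and $n\ge B$,*

$$c_0B^{1/10}\sqrt n\ \le\ R(n,L,B)\ \le\ C\big(B^{1/2-\gamma}\sqrt{nW}+BW+B^2\big).$$

The bound $\sqrt{BnW}$ says nothing once $B\ge m$. The second result determines what is possible when $B$ is a large power of $m$.

**Theorem 2.** *There are absolute constants $c_0,C,K_0>0$ such that for all $m\ge2$ and $K\ge K_0$,*

$$R(n,L,B)\ge c_0\,n\,m^{-1/\log K}\qquad\text{if }B\ge m^K,$$

$$R(n,L,B)\le C\,n\,m^{-(1-\epsilon_K)/\log K}\qquad\text{if }B\le m^K,$$

*where $\epsilon_K=C\log\log K/\log K$. The parameter $K$ may depend on $m$.*

In particular, even for $L=0$, no algorithm guarantees regret $n^{1-\epsilon}B^{o(1)}$ for a fixed $\epsilon>0$.

**Corollary 1.** *Along any sequence of parameters with $m\to\infty$, we have $R(n,L,B)=o(n)$ if and only if $\log\log B=o(\log m)$.*

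*Proof.* Take $K=\max\{K_0,\log B/\log m\}$. The condition is equivalent to $\log m/\log K\to\infty$, in which case the upper bound is $o(n)$. Otherwise this ratio is bounded along a subsequence. There $B=m^K$ eventually, and the lower bound is $\Omega(n)$. ∎

We do not determine the exact exponent of $B$ or the dependence on $W$ in Theorem 1. We make no claim about running time.

## 3. LOWER BOUNDS

### 3.1 A sequence of positions

**Lemma 1** (after [4, 9]). *For integers $0\le k\le d$, there is a random sequence of $T=\binom dk$ distinct positions $p_1,\dots,p_T\in[P(d,k)]$ with the following properties.*

1. *$P(d,k)\le\lambda^{-k}(2+\lambda)^d$ for all $\lambda\in(0,1]$.*
2. *Given $p_1,\dots,p_t$, each of the events "all later positions are below $p_t$" and "all later positions are above $p_t$" has probability at least $2^{-k}$.*

*Proof.* If $k\in\{0,d\}$, use a single position. Otherwise lay out three consecutive blocks of lengths $P(d-1,k)$, $P(d-1,k-1)$ and $P(d-1,k)$. Run the $(d-1,k-1)$ sequence in the middle block. Then choose an outer block by a fair coin and run an independent $(d-1,k)$ sequence there.

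The length and property 1 follow by induction. For a position in the middle block, each event in property 2 holds within that block with probability at least $2^{-(k-1)}$. The coin then favors the event with probability $1/2$. For a position in the outer block, induction applies directly. ∎

### 3.2 The packing instance

Assume $B\ge7P(d,k)$. Position $p$ has a *small* size $\lfloor B/3\rfloor+p\in(B/3,B/2)$ and a *large* size $B-\lfloor B/3\rfloor-p$. No bin holds three such items. A small item at $p$ fits with a large item at $p'$ exactly when $p\le p'$.

> **Adversary** $(d,k)$:
> - Put $T'=\min\{n,T\}$. Divide the items into $T'$ consecutive groups, each of size $\lfloor n/T'\rfloor$ or $\lceil n/T'\rceil$. Group $t$ uses position $p_t$.
> - Version (a): in group $t$, every $F_i$ is uniform on the two sizes at $p_t$.
> - Version (b): one fair coin per group selects one of these two sizes, and every $F_i$ in the group is the point mass on it.
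> - For $i>n$, $F_i$ is uniform on the two sizes at position 1.

**Proposition 1.** *Let $0\le k\le d$, $T=\binom dk$ and $B\ge7P(d,k)$.*

*(a) $R(n,L,B)\ge2^{-k-4}\sqrt{n\min\{n,T\}}$.*

*(b) If $T\ge2^{13}4^km$, then $R(n,L,B)\ge2^{-k-4}n$.*

*Proof.* It suffices to bound the regret averaged over the adversary's choices. Call an item *matched* if its bin contains one small and one large item. Let $U$ count the items unmatched at the end. With $n'$ large items and $M=(n-U)/2$ matched pairs, the number of bins is at least $n'+(n-n'-M)/2$. Since $\mathbf En'=n/2$,

$$\mathbf E[N^{\mathcal A}(n)]\ge n/2+\mathbf EU/4 .$$

Let $X_t$ be the absolute difference between the numbers of small and large items in group $t$. Let $V_t$ count the items of group $t$ that are unmatched when the group ends. At least $X_t$ items of the group are not matched within it. Each is either counted in $V_t$ or matched to a distinct item counted in an earlier $V_{t'}$. Hence $\sum_tX_t\le2\sum_tV_t$.

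A small item counted in $V_t$ stays unmatched if all later positions are below $p_t$. A large one stays unmatched if they are all above. Lemma 1 therefore gives $\mathbf EU\ge2^{-k}\sum_t\mathbf EV_t$, and so

$$\mathbf E[N^{\mathcal A}(n)]\ge\frac n2+2^{-k-3}\sum_t\mathbf EX_t.\tag{1}$$

**(a)** Every smoothed distribution is a mixture of complementary pairs, so $\hat b_i=1/2$. Every group has at least $n/(2T')$ items. Khintchine's inequality gives $\mathbf EX_t\ge\sqrt{n/(4T')}$, and (1) proves the claim.

**(b)** By (a) we may assume $T<n$. Groups then have size at most $q=2n/T\le2^{-12}4^{-k}W$. Also $\sum_tX_t=n$.

To bound $\hat b_i$, scan the groups meeting window $i$ in increasing order of position. Pair each large item with an unused small item already scanned, if there is one. Let $S$ be the largest absolute difference between the small and large counts during the scan. At most $S$ large items and $2S$ small items remain unpaired. Indices beyond $n$ cost $1/2$ each. Thus $W\hat b_i\le W/2+3S/2$.

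The scan is a martingale with total variance at most $qW$, so $\mathbf ES\le2\sqrt{qW}$. Consequently

$$\mathbf E\hat b_i\le\tfrac12+3\sqrt{q/W}\le\tfrac12+2^{-k-4}.$$

Combining this with (1) proves the claim. ∎

Applied to all items in version (a), the same scan gives $\mathbf E[OPT]\le n/2+3\sqrt n$. The growth with $B$ is therefore a cost of packing online, and does not come from sampling noise.

**Proof of the lower bound in Theorem 1.** Take the largest $k\ge0$ with $7\cdot478^k\le B$, and put $d=6k$. Lemma 1 with $\lambda=2/5$ gives $T\le P(d,k)\le478^k\le n$. Moreover $T\ge(6^6/5^5)^k/(6k+1)$, so

$$2^{-k}\sqrt T\ge1.93^k/\sqrt{6k+1}.$$

Since $B^{1/10}\le C\cdot1.86^k$, Proposition 1(a) gives the result. ∎

**Proof of the lower bound in Theorem 2.** Let $K\ge2^{24}$ and put

$$\kappa=\log m/\log K,\qquad k=\lceil\kappa\rceil+1,\qquad d=\lceil(K\log m)/2\rceil.$$

Then $7P(d,k)\le7\cdot3^d\le m^K\le B$.

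If $\kappa\ge1$, then $d/k\ge(K\log K)/6\ge4K$, so $T\ge(d/k)^k\ge4^kKm$. If $\kappa<1$, then $k=2$ and $K\log m\ge m\log K$, so $T\ge(d/2)^2\ge Km(\log K)/16$.

In both cases $T\ge2^{13}4^km$. Proposition 1(b) gives $R\ge2^{-6}n2^{-\kappa}=2^{-6}nm^{-1/\log K}$. ∎

## 4. ALGORITHMS

There are finitely many deterministic algorithms. By the minimax theorem, it suffices to bound the expected regret when $(F_1,\dots,F_{n+L})$ is drawn from a finitely supported prior known to the algorithm. Fix such a prior.

We first write an LP for reserving space online, whose dual prices form a supermartingale. We then show that a small adaptive grid of sizes controls all these prices.

### 4.1 The slot LP and its prices

A *slot* is a reserved part of a bin. Fix $r\ge2$ and consider only sizes above $B/r$. Divide the input into consecutive batches with count vectors $D_1,\dots,D_T$. Let $\mathcal H_t$ be the $\sigma$-field generated by $D_1,\dots,D_t$.

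A *pattern* turns a parent slot of size $s$ into pieces $s_1,\dots,s_j$, where $j\ge0$ and $\sum_is_i\le s$. For a nonnegative combination $a$ of patterns, $\mathrm{In}(a)$ counts its parents and $\mathrm{Out}(a)$ counts its pieces. Let $\mathbf 1_B$ denote one slot of size $B$.

The slot LP has nonnegative $\mathcal H_t$-measurable variables $e_t$ (bins bought) and $a_t$ (patterns applied after batch $t$):

$$\min\ \mathbf E\sum_{t=0}^Te_t\quad\text{subject to}\quad\mathrm{Out}(a_{t-1})+e_t\mathbf 1_B\succeq D_t+\mathrm{In}(a_t),\quad0\le t\le T.\tag{$\mathbf P_{\rm slot}$}$$

Here $a_{-1}=0$ and $D_0=0$. Its value, denoted $\mathrm{LP}$, is at most $n$.

**Lemma 2.** *There are nondecreasing $\mathcal H_t$-measurable functions $y_t,z_{t+1}:\{0,\dots,B\}\to[0,1]$, for $0\le t\le T$, such that every $z_t$ is superadditive and*

$$\mathbf E[y_t\mid\mathcal H_{t-1}]\le z_t,\qquad z_{t+1}\le y_t,\qquad\mathrm{LP}=\mathbf E\sum_{t=1}^Ty_t\cdot D_t.$$

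*Proof.* This is a finite LP over histories of positive probability. Divide each optimal multiplier by the probability of its history. Let $y_t(x)$ be the sum of the resulting multipliers of the tail constraints at thresholds $B/r<w\le x$. Put $y_{T+1}=0$.

The dual objective is as stated. The dual constraints are $y_t(B)\le1$ and, for every pattern,

$$\sum_i\mathbf E[y_{t+1}(s_i)\mid\mathcal H_t]\le y_t(s).$$

Define $z_{t+1}(s)$ as the maximum of the left side over all lists of pieces with total size at most $s$. Concatenating lists proves superadditivity. ∎

### 4.2 Separating two supermartingales

For an integer $k\ge1$ and $0<\delta\le1/4$, set

$$d=\lceil\log B\rceil,\qquad\omega=\tfrac12+2\delta,\qquad\eta=\omega^k\in[2^{-k},1].$$

**Lemma 3.** *Let $u_s(x),v_s(x)$, $x\in[2^d]$, be nonnegative continuous supermartingales in a Brownian filtration $(\mathcal G_s)$ on a compact time interval. Suppose that $u_s$ is nondecreasing in $x$, $v_s$ is nonincreasing in $x$, and $u_s+v_s\le1$.*

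*Then one can cut $[2^d]$ into intervals, called cells, in an adapted way and without ever removing a cut, so that at all times*

$$u_s(x)+v_s(x')\le1+3\eta\quad\text{whenever $x,x'$ share a cell}.$$

*The expected final number of cells is at most $(C/\delta^4)^k\binom{d+k}k$.*

*Proof.* Fix $\alpha\in[0,1]$ and put $\beta=1-\alpha$. A cell has a *conflict* if it contains $x,x'$ with $u(x)>\alpha+\eta$ and $v(x')>\beta+\eta$. A singleton never has one.

If $u(x)+v(x')>1+3\eta$, then the multiple $\alpha$ of $\eta$ in $[u(x)-2\eta,u(x)-\eta)$ yields a conflict. So it suffices to prevent conflicts separately for at most $2/\eta$ values of $\alpha$, and to take the union of the cuts.

A *task* consists of stopping times $\sigma\le\tau$, a dyadic interval $J$ of length $2^j$, and floors $f\in[0,\alpha]$, $g\in[0,\beta]$. The interval and the floors are determined at time $\sigma$, and we require $u\ge f$ and $v\ge g$ on $J$ throughout $[\sigma,\tau]$. Write $A=\alpha-f$ and $A'=\beta-g$. The task has *rank at most $i$* if

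$$AA'\le\omega^{-2i}\eta^2/2.$$

We claim that for such a task, conflicts inside $J$ can be prevented on $[\sigma,\tau]$ with at most

$$G(i,j)=8\eta^{-2}(6/\delta^4)^i\binom{j+i}i$$

cuts, in expectation given $\mathcal G_\sigma$. The whole problem is a task with $f=g=0$. It has rank at most $k$, since $\alpha\beta\le1/4$. As $\eta\ge2^{-k}$, the claim implies the lemma. We prove the claim by induction on $i$.

**Rank zero.** Cut $J$ into $J_1=\{x:u(x)\le\alpha\}$ and $J_2=J\setminus J_1$. On $J_2$ we have $v<\beta$. The attempt *fails* when $u(\max J_1)$ reaches $\alpha+\eta$ or $v(\min J_2)$ reaches $\beta+\eta$, ignoring an empty part. Until then there is no conflict.

Apply the maximal inequality to the nonnegative supermartingales $u-f$ and $v-g$, stopped at $\tau$. The probability of failure by time $\tau$ is at most

$$\frac A{A+\eta}+\frac{A'}{A'+\eta}=1-\frac{\eta^2-AA'}{(A+\eta)(A'+\eta)}\le1-\frac{\eta^2}8 .$$

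Repeating after each failure uses at most $8/\eta^2$ cuts in expectation.

**Higher rank.** We may assume $AA'>0$, since otherwise the rank is zero. Put

$$U=(u-f)/A,\qquad V=(v-g)/A',\qquad\theta=1-\delta.$$

We alternate *searches* and *trials*, stopping everything at $\tau$. A search lasts until some $x\in J$ has $U(x)+V(x)\le\theta$. It is skipped if such an $x$ already exists.

The ensuing trial isolates $x$ with at most two cuts, and fails when $U(x)+V(x)$ reaches 1. During the trial, $u\le\alpha$ to the left of $x$ and $v\le\beta$ to its right, so there is no conflict. A trial fails with conditional probability at most $\theta$. The expected number of search–trial rounds is therefore at most $1/\delta$.

It remains to prevent conflicts during a search that is not skipped. Let $\tau'$ be its end. By continuity, $U_{\tau'}+V_{\tau'}\ge\theta$ on $J$. Define

$$\phi_s(x)=\mathbf E\big[\min\{1,U_{\tau'}(x)/\theta\}\mid\mathcal G_s\big].$$

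This is a continuous $[0,1]$-valued martingale, nondecreasing in $x$. The inequalities

$$U_s\ge\theta\phi_s,\qquad V_s\ge\theta(1-\phi_s)\tag{2}$$

hold at $\tau'$, and hence throughout the search by optional sampling.

Start with $J$ as the only *active* interval. Whenever an active interval $I$ has $\phi_s(\max I)-\phi_s(\min I)\ge\delta$, cut it and replace it by its two halves. These differences are nonnegative martingales, and their sum over the dyadic intervals of any one length is at most 1. By the maximal inequality, at most $1/\delta$ intervals of each length are split in expectation. Thus at most $2/\delta$ intervals of each length are ever active, in expectation.

Divide the lifetime of an active interval $I$ into epochs. An epoch ends when $\phi_s(\min I)$ has moved by $\delta$ from its value $\xi$ at the start of the epoch. By orthogonality of martingale increments, the conditional expected number of epochs is at most $1+\delta^{-2}\le2\delta^{-2}$.

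During an epoch, $\phi_s\in[\xi-\delta,\xi+2\delta]$ on $I$. By (2),

$$U\ge f':=\theta(\xi-\delta)_+,\qquad V\ge g':=\theta(1-\xi-2\delta)_+$$

there. Since $f'+g'\ge1-4\delta$, we have $(1-f')(1-g')\le\omega^2$. So the epoch is a task on $I$ of rank at most $i-1$, with floors $f+Af'$ and $g+A'g'$. We handle it by induction.

Altogether, the expected number of cuts is at most

$$\frac1\delta\Big(2+\frac j\delta+\frac4{\delta^3}\sum_{h=0}^jG(i-1,h)\Big)\le\frac6{\delta^4}\sum_{h=0}^jG(i-1,h)=G(i,j).\qquad∎$$

### 4.3 An adaptive grid of sizes

Lemma 3 concerns only a size and its complement. The next lemma extends it to configurations of any length, with no loss of accuracy.

Realize the batches on a Brownian filtration, by making $D_t$ a function of the earlier batches and of the Brownian increment over $[t-\frac12,t]$. Lemma 2 remains valid with $\mathcal G_t$ in place of $\mathcal H_t$. This extra randomness is used only in the analysis.

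**Lemma 4.** *There are sets $Q_1\subseteq\dots\subseteq Q_T\subseteq[B]$ containing $B$, with $Q_t$ measurable with respect to $\mathcal G_{t-1}$, such that*

$$\mathbf E|Q_T|\le\Lambda:=d\,(C/\delta^4)^k\binom{d+k}k$$

*and the following holds. At time $t$, put $x^+=x$ if $x\le B/2^k$, and $x^+=\min\{q\in Q_t:q\ge x\}$ otherwise. Then for every configuration $c$,*

$$\sum_{x\in c}z_t(x^+)\le1+3\eta.\tag{3}$$

*Proof.* Interpolate the prices by a process $Z$ with $Z_{t-1}=z_t$. On $[t-1,t-\frac12]$, let it decrease linearly from $z_t$ to $\mathbf E[z_{t+1}\mid\mathcal G_{t-1}]$. On $[t-\frac12,t]$, put $Z_s=\mathbf E[z_{t+1}\mid\mathcal G_s]$. This is a continuous supermartingale, and averaging preserves monotonicity and superadditivity.

Lemma 3 therefore applies to $u_s(x)=Z_s(\min\{x,B\})$ and $v_s(x)=Z_s((B-x)_+)$. Restrict its cells at time $t-1$ to $[B]$. Every cell $[p,q]$ satisfies

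$$z_t(q)+z_t(B-p)\le1+3\eta.\tag{4}$$

Let $\Gamma=\{0\}\cup\{\lfloor(1+2^{-k})^i\rfloor:0\le i\le2^kd\}$. For each cell $[p,q]$, put into $Q_t$ the point $q$ and all points of $(p+\Gamma)\cap[B]$. These sets increase with $t$ and obey the size bound.

For every integer $w\in[0,B]$, the set $\Gamma$ meets $[w,(1+2^{-k})w]$. So for $x\in[p,q]$,

$$x^+\le q,\qquad2^k(x^+-x)\le x-p.$$

In a nonempty configuration, choose the item $x$ with the largest increase $x^+-x$, and let $[p,q]$ be its cell. Fewer than $2^k$ items increase at all. After rounding, the other items therefore have total size at most

$$B-x+2^k(x^+-x)\le B-p.$$

By superadditivity their total price is at most $z_t(B-p)$. Also $z_t(x^+)\le z_t(q)$. Now (4) gives (3). ∎

We also need to bound price movements on the grid. If $Y$ is a $[0,1]$-valued supermartingale, then $(1-Y)^2$ grows at each step, in conditional expectation, by at least the conditional second moment of the increment. So from any stopping time on, the squared increments of $Y$ have expected sum at most 1.

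Apply this to $z_1(x),y_1(x),z_2(x),y_2(x),\dots$, from the time that $x$ enters the grid. For $\Delta_t=\max_{x\in Q_t}|y_t(x)-z_t(x)|$, we obtain

$$\mathbf E\sum_t\Delta_t^2\le\Lambda.\tag{5}$$

### 4.4 Packing into large bins

**Proposition 2.** *For all $k\ge1$ and $0<\delta\le1/4$,*

$$R(n,L,B)\le Cn\eta+C^kW\Lambda.$$

*Proof.* Put $r=2^k$ and $\ell=r^5W$. If $n<\ell$, the bound $R\le n$ suffices. Otherwise use batches of $\ell$ items, the last possibly shorter, so that $T\le2n/\ell$. Items of size at most $B/r$ are omitted from $D_t$. We pack them separately, $r$ per bin, using at most $n/r+1$ bins.

**The LP value.** On the retained sizes, $y_t(x)\le y_t(x^+)\le z_t(x^+)+\Delta_t$. Use (3), (F2), (5) and $\Delta_t\le\eta+\Delta_t^2/\eta$ to get

$$\mathrm{LP}\le\sum_t\mathbf E\,b(D_t)+5\eta n+\ell\Lambda/\eta.$$

Condition on the distributions, and let $I$ be the index set of batch $t$. By (F1) and (F3), $\mathbf E\,b(D_t)\le b(\sum_{i\in I}F_i)+4\sqrt\ell$. The smoothed distributions starting in $I$ give total weight 1 to every index of $I$ except the first $L$. Hence $b(\sum_{i\in I}F_i)\le\sum_{i\in I}\hat b_i+L$. Summing over batches,

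$$\mathrm{LP}\le\mathbf E\sum_i\hat b_i+Cn\eta+r^6W\Lambda.\tag{6}$$

**Rounding the patterns.** Take an optimal solution. Write $a_t=a_t'+a_t''$, where $a_t'$ consists of the patterns with at least two pieces. Let $M_t$ be the total weight of $a_t'$.

The function $\psi(s)=rs/B-1$ is positive and increasing on the retained sizes. No pattern increases total $\psi$, and a pattern with at least two pieces lowers it by at least 1. The LP constraints thus give

$$\psi\cdot\mathrm{Out}(a_{t-1})+re_t\ge\psi\cdot\mathrm{Out}(a_t)+M_t.$$

It follows that $\mathbf E\sum_tM_t\le rn$.

Sample $\lceil M_t\rceil$ patterns independently in proportion to $a_t'$. Apply (F3) to the parents and to each of the at most $r-1$ piece positions, counting an absent piece as size 0. This shows that some integral combination $\hat a_t$ has

$$h_t+h_t'\le5r\sqrt{M_t+1}.$$

Here $h_t$ is the largest absolute tail difference between $\mathrm{In}(\hat a_t)$ and $\mathrm{In}(a'_t)$, and $h_t'$ is the same quantity for $\mathrm{Out}$.

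> **Algorithm Slots:** For $t=0,\dots,T$:
> - Give each item of batch $t$ the smallest unused slot that fits. If none fits, buy a bin for it.
> - After the batch, raise the number of bins bought in this round to $\lceil e_t\rceil+\lceil h_t\rceil$.
> - For each pattern of $\hat a_t$, withdraw the smallest slot that fits its parent. Then apply all these patterns and return their pieces to the stock.
> - Buy $\lceil h_t'\rceil$ more bins.

**Feasibility.** Suppose an integral stock $S$ satisfies $S\succeq D+\nu$, where $D$ is integral and $\nu\ge0$. Serving a request $x$ of $D$ with the smallest slot $s\ge x$ preserves this relation. Indeed, tails at $w\le x$ fall by one on both sides, and tails at $w>s$ do not change. For $x<w\le s$, the tail of $S$ at $w$ equals its tail at $x$, and so had a surplus of at least one.

We show by induction that the stock before batch $t$ dominates $\mathrm{Out}(a_{t-1})$. Buying on demand is equivalent to adding $\lceil e_t\rceil$ slots of size $B$ in advance and using them last. So at most $\lceil e_t\rceil$ bins are bought in the first step. After the second step, the stock dominates $\mathrm{In}(\hat a_t)+\mathrm{In}(a_t'')$. The withdrawals therefore succeed, and leave a stock dominating $\mathrm{In}(a_t'')\succeq\mathrm{Out}(a_t'')$. After the last step, the stock dominates $\mathrm{Out}(a_t)$.

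**Cost.** The expected number of bins bought beyond $\mathrm{LP}$ is at most

$$7r\,\mathbf E\sum_{t=0}^T\sqrt{M_t+1}\le7r\sqrt{(T+1)(rn+T+1)}\le Cn/r\le Cn\eta.$$

Together with (6), this proves the proposition. ∎

**Proof of the upper bound in Theorem 2.** Put $\kappa=\log m/\log K$. If $\kappa<12$, use $R\le n$. Otherwise take

$$\delta=\frac1{\log K},\qquad\epsilon=\frac{C_1\log\log K}{\log K},\qquad k=\lfloor(1-\epsilon)\kappa\rfloor-1.$$

Here $C_1$ is a large constant, and $K_0$ is large enough that $\epsilon\le1/2$ and $\delta\le1/8$. Then $k\ge\kappa/3$ and $d/k\le6K\log K$.

Using $\binom{d+k}k\le(e(1+d/k))^k$ and $d\le2^k(d/k)$, we get

$$2^kC^k\Lambda\le(CK\log^5K)^{k+1}\le(CK\log^5K)^{(1-\epsilon)\kappa}\le K^\kappa=m.$$

So the second term in Proposition 2 is at most $n2^{-k}\le n\eta$. Finally,

$$\eta\le2^{-k(1-6\delta)}\le4\cdot2^{-(1-\epsilon-6\delta)\kappa},$$

which is the required bound. ∎

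### 4.5 Packing over long horizons

For the upper bound in Theorem 1 we cannot afford a loss of $\eta n$. We instead use the grid to reduce the variance of the prices.

**Proof of the upper bound in Theorem 1.** Retain all sizes by taking $r=B+1$. For an offset $o\in[W]$, use as batches the windows $\{i,\dots,i+L\}\subseteq[n]$ with $i\equiv o\pmod W$. Then $T\le n/W$. Each of the at most $2W$ remaining items gets its own bin.

Put $\mu_t=\mathbf E[D_t\mid\mathcal H_{t-1}]$. If batch $t$ starts at $i$, then $\mu_t$ is the conditional expectation of $F_i+\dots+F_{i+L}$. Convexity gives $\mathbf E\,b(\mu_t)\le W\,\mathbf E\hat b_i$. By averaging, we can fix $o$ so that

$$\sum_t\mathbf E\,b(\mu_t)\le\mathbf E\sum_i\hat b_i.\tag{7}$$

**The LP value.** With $x^+$ taken at time $t$, define

$$\rho_t(x)=z_t(x^+)-z_t(x),\qquad\rho_t'(x)=y_t(x^+)-y_t(x),\qquad f_t=z_t+(\rho_t-3\eta)_+.$$

The function $f_t$ sums to at most 1 over every configuration. If no item has $\rho_t>3\eta$, this follows from superadditivity. Otherwise $f_t(x)\le z_t(x^+)$ for all items, with a deficit of $3\eta$ for at least one, and (3) applies.

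Since $f_t$ is $\mathcal G_{t-1}$-measurable, (F2) gives $\mathbf E[f_t\cdot D_t]\le\mathbf E\,b(\mu_t)$. Moreover,

$$y_t(x)-f_t(x)\le|y_t(x^+)-z_t(x^+)|+g_t(x),\qquad g_t=\big(\min\{\rho_t,3\eta\}-\rho_t'\big)_+.\tag{8}$$

By (5), and the same argument for the sizes up to $B/2^k$,

$$\mathbf E\sum_t\max_x|y_t(x^+)-z_t(x^+)|^2\le\Lambda+B/2^k.\tag{9}$$

To bound $g_t$, fix $x$. As $x^+$ can only decrease with $t$, the nonnegative sequence $\rho_1,\rho_1',\rho_2,\rho_2',\dots$ is the difference of two $[0,1]$-valued supermartingales. The absolute values of its conditional mean increments therefore have expected sum at most 2.

The convex function $\Psi(\rho)=(3\eta-\rho)_+^2$ satisfies $0\le\Psi\le9\eta^2$ and $|\Psi'|\le6\eta$ on $[0,\infty)$. Checking the cases $\rho_t\ge3\eta$ and $\rho_t<3\eta$ gives

$$\Psi(\rho_t')-\Psi(\rho_t)\ge\Psi'(\rho_t)(\rho_t'-\rho_t)+g_t^2.$$

Use plain convexity for the steps from $\rho_t'$ to $\rho_{t+1}$, and sum over all steps. This yields

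$$\mathbf E\sum_tg_t(x)^2\le9\eta^2+12\eta\le21\eta.\tag{10}$$

Each batch has $W$ items. Summing (10) over $x$, and combining (7)–(9) with the Cauchy–Schwarz inequality, we obtain

$$\mathrm{LP}\le\mathbf E\sum_i\hat b_i+C\sqrt{nW(\Lambda+\eta B)}.$$

Take $\delta=1/8$ and $k=\lceil\zeta d\rceil$, for a small absolute constant $\zeta>0$. Then

$$\Lambda\le d\,(C/\zeta)^{\zeta d+1}=O(\sqrt B),\qquad\eta=(3/4)^k\le B^{-0.4\zeta}.$$

The error term is thus $O(B^{1/2-\gamma}\sqrt{nW})$ with $\gamma=\zeta/5$.

**Rounding.** A *split* replaces a slot by two slots of the same total size. If $\mu\succeq\nu$, then fractional splits turn $\mu$ into a vector that is coordinatewise at least $\nu$. Every pattern can also be carried out by splits.

So the optimal LP solution yields adapted, nondecreasing cumulative amounts of purchases and of each split. After every round, and for every size, production minus splitting minus demand is nonnegative.

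The integral algorithm starts with $W+2B$ slots of each size, and serves every item with a slot of exactly its size. After each round $t\ge0$, it brings its cumulative purchases, excluding the initial stock, up to the ceiling of the fractional amount. It then brings the cumulative count of each split up to the floor of the fractional amount, treating larger parents first.

Any size is produced by at most $B$ kinds of split, each giving at most two copies. Rounding therefore loses at most $2B$ slots of that size, and every update ends with at least $W$ slots of each size. During an update, the stock of a size first rises and then falls to its final value, so it is never negative. The next batch can always be served.

The expected number of bins is at most $\mathrm{LP}+1+B(W+2B)+2W$, which proves the bound. ∎
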